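# Lipschitz Certificates for Unbounded Black-Box Regression Models via Multiscale $\alpha$-Trimming

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized $\alpha$-smoothing certifies a regression model with unbounded outputs only at inputs where the model is stable under noise. We determine how much can be certified without that condition. Consider a wrapper that evaluates a black box $f:\mathbb R^d\to\mathbb R$ at most $n$ times per prediction. It must be $K$-Lipschitz on an $\ell_p$ ball of radius $D$ for *every* $f$, and within $\eta$ of $f$ whenever $f$ is $1$-Lipschitz. For $1\le p\le\infty$, $D\ge256\eta$ and $n\ge(d\log(D/\eta))^C$, we prove that the best constant is
$$K=\Theta\big(1+(d/\log n)^{1/\min(p,2)}\big).$$
A deterministic multiscale $\alpha$-trimming filter attains it, and the lower bound covers randomized adaptive wrappers. For $p\ge2$, a Gaussian version is always Lipschitz and keeps any fixed fraction below one of the $\alpha$-smoothing radius, wherever a noise-stability hypothesis holds at logarithmically many scales. We also show that $n$ must grow with $D/\eta$. Our results bound evaluations of $f$, not running time.

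## 1 Introduction

Small input perturbations have long been known to mislead deep networks [19]. Randomized smoothing [5] gives provable protection while treating the network as a black box. For bounded scores this protection is unconditional: the smoothed score is Lipschitz whatever the network does [18]. Regression outputs need not be bounded. Miri Rekavandi, Farokhi, Ohrimenko and Rubinstein [16] handled this case by replacing the average of noisy predictions with an $\alpha$-trimmed mean. Their certificate is conditional, since most noisy predictions must fall in an accepted region. Some images in their camera re-localization experiments accordingly receive negative radii.

In this paper we ask how far such certificates can be improved. We show that trimming at several noise levels makes any black-box regressor Lipschitz on a bounded input domain, with a constant independent of the output range. We then prove that this constant is optimal up to an absolute factor, in every $\ell_p$ norm, once the budget exceeds a fixed polynomial in the dimension and the logarithm of the domain size. For $p\ge2$ and $\log n\le d$, the resulting radius at output tolerance $\eta$ is of order $\eta\sqrt{\log n/d}$. It holds for every model at every input of the domain, and no wrapper that is $\eta$-accurate on $1$-Lipschitz models has a radius of larger order.

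## 2 Preliminaries

A base regressor is any deterministic Borel function $f:\mathbb R^d\to\mathbb R$. We write $\|\cdot\|$ for the $\ell_p$ norm, $B(x,r)$ for its closed balls, and $\bar p=\min(p,2)$. Lipschitz constants refer to $\|\cdot\|$. Inputs lie in $X=B(0,D)$. The standard normal CDF is $\Phi$, and $\operatorname{clip}(s;a,b)$ is the point of $[a,b]$ nearest to $s$. The letters $C,C_1$ denote absolute constants.

**Threat model.** A *wrapper* is a measurable algorithm that receives $x\in X$ and a random seed, evaluates $f$ at no more than $n$ points of $\mathbb R^d$, and returns $G^f(x)$. It is *non-adaptive* if these points do not depend on $f$. The seed is drawn once, and the attacker knows both the seed and $f$. Our wrappers are non-adaptive, so they apply coordinatewise to multivariate outputs with no further evaluations.

**Randomized smoothing.** For $0<\alpha<1/2$, the filter $T_\alpha$ discards the $\lfloor\alpha M\rfloor$ smallest and the $\lfloor\alpha M\rfloor$ largest of $M$ numbers and averages the rest. It has three elementary properties.

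- **(T1)** It is monotone and commutes with adding a constant, so it is $1$-Lipschitz in the maximum norm.
- **(T2)** $|T_\alpha[a]-T_\alpha[a']|\le\|a-a'\|_1/((1-2\alpha)M)$, because sorting does not increase $\ell_1$ distance.
- **(T3)** If at most $\alpha M$ entries lie outside an interval, the output lies in that interval.

The predictor $g_\alpha$ of [16] applies $T_\alpha$ to independent copies of $f(x+\xi)$, where $\xi\sim\mathcal N(0,\sigma^2I)$. Its analysis uses (T3) and the following fact [5, 18]. For every Borel set $A$,
$$\mathbb P\{x+\xi\in A\}\ge p_A\ \Longrightarrow\ \mathbb P\{w+\xi\in A\}\ge\Phi\big(\Phi^{-1}(p_A)-\|w-x\|_2/\sigma\big).\tag{1}$$
If $\mathbb P\{|f(x+\xi)-y|\le\epsilon_y\}\ge p_A$ and $p\ge2$, then Theorem 3 of [16] certifies, with probability $P$, the radius
$$\epsilon_x=\frac{\sigma\rho}{d^{1/2-1/p}},\qquad\rho=\Phi^{-1}(p_A)-\Phi^{-1}(q).\tag{2}$$
There $q$ is determined by $\alpha$, $P$ and the sample size, and it tends to $1-\alpha$ as the sample size grows.

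## 3 Method

### 3.1 Certified Regression at Every Input

**Definition 1.** *(Unconditional Certificate and Faithfulness). A wrapper is $K$-certified if $G^f$ is $K$-Lipschitz on $X$ for every $f$ and every seed. It is $\eta$-faithful if $\mathbb P\{|G^f(x)-f(x)|\le\eta\}\ge0.9$ for every $1$-Lipschitz $f$ and every $x\in X$.*

A $K$-certified wrapper has radius $\epsilon_y/K$ around its own prediction, at every input and for every tolerance $\epsilon_y$. No probability has to be estimated. Faithfulness excludes constant predictors.

Mean, median and $\alpha$-trimmed smoothing are not $K$-certified for any $K$, because multiplying $f$ by a constant multiplies their slopes by that constant.

### 3.2 Multiscale Smoothing in Regression

We start from a constant prediction and refine it while repeatedly halving the noise. There are two obstacles. First, additive corrections would accumulate slope across the scales. We avoid this by taking maxima and minima with cones that are too low to have any distant effect. Second, a cone may be centred anywhere near the input, and we cannot afford separate samples for every centre. We therefore draw all samples from one point process per scale and evaluate only its points that are likely to be needed.

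**Parameters.** Fix $r,\epsilon>0$, $q\in(1-\alpha,1]$, $\beta\in(0,1)$ and an integer $J\ge1$ with $2^Jr\ge D$. Put
$$r_j=2^jr,\qquad\epsilon_j=2^j\epsilon,\qquad K=\epsilon/r,\qquad\gamma=q+\alpha-1.$$
The noise has a density $u$ and an *envelope* $v:\mathbb R^d\to(0,\infty)$. This means that, for some $H,\Gamma\ge1$,
$$\int v\le2,\qquad\log v\text{ is }\tfrac Hr\text{-Lipschitz},\qquad\int\frac{u(z-h)^2}{v(z)}\,dz\le\Gamma\quad\text{for }\|h\|\le7r.\tag{3}$$
Let $u_j(z)=2^{-jd}u(2^{-j}z)$, and define $v_j$ likewise.

Let $W$ be a maximal $(r/H)$-separated subset of $B(0,5r_J)$ containing $0$. Comparing volumes gives $|W|\le(1+10H2^J)^d$. For $w\in\mathbb R^d$, let $w^\circ$ be the nearest point of $W$, with ties broken by a fixed order. Set
$$\tau=\frac{(1-2\alpha)\gamma^2}{8JH},\qquad\Lambda=\frac{6\Gamma}{\tau},\qquad N=\frac6\tau\log\frac{8(J+1)|W|^2}{\beta}.$$

**Shared samples.** The seed consists of independent Poisson processes $\Pi_0,\dots,\Pi_J$ of intensity $N$ on $\mathbb R^d\times(0,\infty)$. Define
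$$S_j(w)=\{(z,t)\in\Pi_j:t\le u_j(z-w)\},\qquad\psi_{j,x}(z,t)=\operatorname{clip}\Big(1+\log\frac{\Lambda v_j(z-x)}t;0,1\Big).$$
The locations $z$ in $S_j(w)$ form a noise sample around $w$ at scale $j$. The weight $\psi_{j,x}$ decides which points are evaluated on input $x$. A seed is *regular* if the following hold for all $0\le j\le J$ and $w,w'\in W$.

- **(E1)** $\big||S_j(w)|-N\big|\le\gamma N/2$.
- **(E2)** At most $30\Lambda N$ points of $\Pi_j$ satisfy $t\le e^2\Lambda v_j(z-w)$.
- **(E3)** If $\|w-w'\|\le7r_j$, at most $\tau N$ points of $S_j(w)$ satisfy $t>\Lambda v_j(z-w')/e$.

**The raising step.** For a $K$-Lipschitz function $g:\mathbb R^d\to\mathbb R$, let $m(w)=\min_{B(w,r_j)}g$ and
$$A(w)=T_\alpha\Big[m(w)+\psi_{j,x}(z,t)\operatorname{clip}\big(f(z)-m(w);0,\epsilon_j\big):(z,t)\in S_j(w^\circ)\Big],\tag{4}$$
$$(U^f_{j,x}g)(b)=\max\Big\{g(b),\ \sup_{w\in B(b,r_j)}\big(A(w)-K\|b-w\|\big)\Big\}.\tag{5}$$
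The *lowering step* is $g\mapsto-U^{-f}_{j,x}(-g)$. Neither step uses $f$ at points of weight zero.

> **Algorithm 1:** Multiscale $\alpha$-trimming at $x\in X$.
>
> 1. If the seed is not regular, return $0$.
> 2. Evaluate $f$ at the locations in $S_J(0)$ and, for $j<J$, at those in $\Pi_j$ with $\psi_{j,x}>0$.
> 3. Let $g^x_J$ be the constant function $T_\alpha[f(z):(z,t)\in S_J(0)]$.
> 4. For $j=J-1,\dots,0$, obtain $g^x_j$ from $g^x_{j+1}$ by raising and then lowering at scale $j$.
> 5. Return $G^f(x)=g^x_0(x)$.

The analysis uses both parts of the trimmed mean. By (T3), the few unevaluated points can be treated as outliers. By (T2), changing their weights moves the output slowly. The mean lacks the first property and the median lacks the second. The next result is proved in Appendix A.

**Proposition 1.** *(Guarantees for General Noise). Assume (3), and let $\xi$ have density $u$. The seed is regular with probability at least $1-\beta$, and the following hold.*

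*(a) Algorithm 1 is non-adaptive and $2K$-certified, with*
$$n\le\frac{C\,\Gamma J^3H^2\big(d(J+\log H)+\log(1/\beta)\big)}{(1-2\alpha)^2\gamma^4}.\tag{6}$$

*(b) Fix $f$, $x_0\in X$, $y\in\mathbb R$ and $s\ge0$. Suppose that $\mathbb P\{|f(w+2^j\xi)-y|\le\epsilon_j\}\ge q$ for all $0\le j\le J$ and $w\in B(x_0,s+7r_j-3r)$. Then, with probability at least $1-\beta$, we have $|G^f-y|\le\epsilon$ throughout $X\cap B(x_0,s)$.*

*(c) If $u$ vanishes outside $B(0,\epsilon-7r)$, then $|G^f-f|\le\epsilon$ on $X$ for every regular seed and every $1$-Lipschitz $f$.*

### 3.3 Optimal Certification Against $\ell_p$ Attack

We first take Gaussian noise, as in [16] (proof in Appendix B).

**Theorem 1.** *($\alpha$-Smoothing with an Unconditional Certificate). Let $p\ge2$, $1-\alpha<q<p_A<1$, $0<P<1$ and $0<\theta\le1/7$. Define $\epsilon_x$ by (2), and let $J=\max\{1,\lceil\log_2(D/(\theta\epsilon_x))\rceil\}$. There is a non-adaptive wrapper with the following properties.*

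*(a) It is $2\epsilon_y/(\theta\epsilon_x)$-certified.*

*(b) Fix $f$, $x\in X$ and $y$, and suppose that for $\xi\sim\mathcal N(0,\sigma^2I)$,*
$$\mathbb P\{|f(x+2^j\xi)-y|\le2^j\epsilon_y\}\ge p_A,\qquad j=0,\dots,J.\tag{7}$$
*Then, with probability at least $P$, we have $|G^f(x')-y|\le\epsilon_y$ simultaneously for all $x'\in X$ with $\|x'-x\|\le(1-4\theta)\epsilon_x$.*

*(c) Its budget satisfies (6) with $\Gamma=e^{49\theta^2\rho^2}$, $H=1+\rho\sqrt d$ and $\beta=1-P$.*

The case $j=0$ of (7) is the hypothesis of [16]. The other cases ask that errors grow at most linearly with the noise level. Part (a) holds even where (7) fails. For fixed $\alpha,q,p_A,P$, the budget is $O(d^2J^3(J+\log d))$.

Noise of bounded support gives a deterministic wrapper in every $\ell_p$ norm (proof in Appendix C).

**Theorem 2.** *(Certification of Every Regressor). Let $1\le p\le\infty$, $D\ge256\eta$ and $n\ge(d\log(D/\eta))^C$. There is a deterministic, non-adaptive, $\eta$-faithful wrapper with budget $n$ that is $C\big(1+(d/\log n)^{1/\bar p}\big)$-certified.*

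No choice of noise, smoothing function or adaptive search improves this order (proof in Appendix D).

**Theorem 3.** *(An Attack on Every Wrapper). Let $1\le p\le\infty$, $D\ge256\eta$ and $k=\lceil\log_2(10n)\rceil$. Suppose that $r=256\eta(k/d)^{1/\bar p}$ is at most $\eta$. For every $\eta$-faithful wrapper with budget $n\ge1$, there are a regressor $f$ and inputs $x,x'\in X$ with $\|x-x'\|\le r$ such that*
$$\mathbb P\{G^f(x)\ge2\eta\}\ge0.8,\qquad\mathbb P\{G^f(x')\le-2\eta\}\ge0.8.$$
*Moreover, there is a $1$-Lipschitz regressor on which the run at $x$ is identical to the run on $f$ with probability at least $0.9$.*

The last sentence shows that permission to abstain does not help. Suppose a wrapper uses its $n$ evaluations to report a radius as well. If it reports at least $r$ with probability $0.9$ on all $1$-Lipschitz models, then it does so with probability at least $0.8$ on $f$ at $x$, where the attack succeeds.

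**Corollary 1.** *(The Optimal Constant). Under the assumptions of Theorem 2, the infimum of the $K$ for which some $\eta$-faithful wrapper with budget $n$ is $K$-certified is $\Theta\big(1+(d/\log n)^{1/\bar p}\big)$, with absolute implied constants.*

*Proof.* Theorem 2 is the upper bound. For $f(z)=z_1$, some seed is accurate at both inputs $(\pm D,0,\dots,0)$, so $K\ge1-\eta/D\ge1/2$. If $r\le\eta$ in Theorem 3, some seed realizes both displayed events, so $K\ge4\eta/r=(d/k)^{1/\bar p}/64$. Otherwise $(d/k)^{1/\bar p}<256$, and the first bound suffices. □

The domain size affects the budget but not the optimal constant. This dependence cannot be removed (proof in Appendix E).

**Proposition 2.** *(The Budget Must Grow with the Domain). For all $d$ and $p$, an $\eta$-faithful, $K$-certified wrapper with budget $n\ge1$ satisfies*
$$K\ge\frac{(D/\eta)^{1/(10n)}}{20n}-4.$$

For fixed $K$ this forces $n=\Omega\big(\log(D/\eta)/\log\log(D/\eta)\big)$. In particular, no finite budget works on all of $\mathbb R^d$.

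## 4 Examples

**A step function.** The larger scales in (7) cannot all be dropped. Let $f=M\cdot\mathbf 1\{z_1>0\}$ and $D\ge\sigma\Phi^{-1}(p_A)$. The case $j=0$ holds at $(\pm D,0,\dots,0)$, with $y=M$ and $y=0$ respectively. Accuracy at both points with probability $P>1/2$ forces a slope of at least $(M-2\epsilon_y)/(2D)$ for some seed. This is unbounded in $M$.

**A linear function.** Let $f(z)=Ld^{1/p-1}\sum_iz_i$, where
$$L=\frac{\epsilon_y}{\epsilon_x}\cdot\frac{\rho}{\Phi^{-1}((1+p_A)/2)}.$$
Then (7) holds everywhere with $y=f(x)$. Since $f$ takes the values $\pm LD$ on $X$, property (b) of Theorem 1 with $P>1/2$ forces a slope of at least $L-\epsilon_y/D$. The second factor in $L$ tends to $1$ as $p_A\to1$ with $q$ fixed. In that regime, for large $D$, the constant $14\epsilon_y/\epsilon_x$ given by $\theta=1/7$ has the optimal order.

**Functions on a grid.** Let $f:\{1,\dots,m\}^d\to\mathbb R$ and $p=1$. Extend $f$ affinely on the simplices obtained by ordering the coordinates within each unit cube, and then to $\mathbb R^d$ by clipping the coordinates. One evaluation of the extension costs at most $d+1$ lookups. Its partial derivatives are differences of $f$ along grid edges, so the extension preserves the Lipschitz constant.

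Apply Theorem 2 with $\eta=1$ and $D=256dm$, and return $\operatorname{clip}(f(x);G^f(x)-1,G^f(x)+1)$. With $n\ge(2d\log(2m))^C$ lookups, the result is $O(1+d/\log n)$-Lipschitz on the grid for every $f$. It equals $f$ exactly when $f$ is $1$-Lipschitz. In particular, $2^{O(d)}(\log 2m)^{O(1)}$ lookups give an absolute Lipschitz constant.

## 5 Related Work

The closest work on certification is [16]. It follows median smoothing [4] and averaging for bounded outputs [17]. Later certificates use variances and gradients [21] or cluster the noisy outputs [6]. For unbounded outputs, all of these depend on local statistics of the base model. The unconditional Lipschitz bounds in [18], and the deterministic $\ell_1$ construction in [12], require bounded scores. The dimension-dependent limits in [3, 8, 20] concern smoothing with a given noise distribution, whereas Theorem 3 covers every wrapper.

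Definition 1 is a continuous, approximate version of the *local Lipschitz filters* of Jha and Raskhodnikova [7]. Their filter on $\{1,\dots,m\}^d$ preserves the constant $1$ using $O((\log m+1)^d)$ lookups. Exponentially many lookups in $d$ are necessary for this, even with additive error [2, 9]. The faster filters in [9, 14] restrict the output range. To our knowledge, the trade-off between the budget and the enlargement of the Lipschitz constant had not been determined. Theorem 3 is in the spirit of the lower bounds in [2, 9], and Proposition 2 is related to the bound for non-adaptive filters in [7].

Several ingredients are borrowed. Suprema of cones are due to McShane [15]. Coarse-to-fine correction appears in [7] and resembles Lepskii's method [11]. Coupling samples through a Poisson process is used in [13], and slowly varying weights are central to [10]. The cosine weight in Appendix D is the Dirichlet eigenfunction, used in a related way in [1].

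## 6 Conclusion

Multiscale $\alpha$-trimming makes every black-box regressor Lipschitz on a bounded domain, without a bound on its outputs. For budgets above a fixed polynomial in $d\log(D/\eta)$, its Lipschitz constant is optimal up to an absolute factor in every $\ell_p$ norm.

The construction is not computationally efficient. It uses an exponentially large net and exact nested suprema, and we report no experiments. An efficient implementation, the optimal constant for smaller budgets, and joint certification of vector outputs remain open here.

**Broader Impact.** An unconditional certificate guarantees that a prediction is stable, not that it is correct. Accuracy still requires a hypothesis on the base model, such as (7).

## References

[1] Alon, N., Klartag, B.: Economical toric spines via Cheeger's inequality. Journal of Topology and Analysis (2009)

[2] Awasthi, P., Jha, M., Molinaro, M., Raskhodnikova, S.: Limitations of local filters of Lipschitz and monotone functions. ACM Transactions on Computation Theory (2015)

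[3] Blum, A., Dick, T., Manoj, N., Zhang, H.: Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. JMLR (2020)

[4] Chiang, P., Curry, M., Abdelkader, A., Kumar, A., Dickerson, J., Goldstein, T.: Detection as regression: Certified object detection with median smoothing. NeurIPS (2020)

[5] Cohen, J., Rosenfeld, E., Kolter, Z.: Certified adversarial robustness via randomized smoothing. ICML (2019)

[6] Figueiredo, E., Mathiesen, F., Schumann, J., Kober, J., Zgonnikov, A., Laurenti, L.: Clustered randomized smoothing for stochastic prediction functions. arXiv:2608.12037 (2026)

[7] Jha, M., Raskhodnikova, S.: Testing and reconstruction of Lipschitz functions with applications to data privacy. SIAM Journal on Computing (2013)

[8] Kumar, A., Levine, A., Goldstein, T., Feizi, S.: Curse of dimensionality on randomized smoothing for certifiable robustness. ICML (2020)

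[9] Lange, J., Linder, E., Raskhodnikova, S., Vasilyan, A.: Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. arXiv:2308.14716 (2023)

[10] Lee, J.R., Naor, A.: Extending Lipschitz functions via random metric partitions. Inventiones Mathematicae (2005)

[11] Lepskii, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and Its Applications (1991)

[12] Levine, A., Feizi, S.: Improved, deterministic smoothing for $\ell_1$ certified robustness. ICML (2021)

[13] Li, C.T., El Gamal, A.: Strong functional representation lemma and applications to coding theorems. IEEE Transactions on Information Theory (2018)

[14] Linder, E., Raskhodnikova, S., Smith, A., Steinke, T.: Privately evaluating untrusted black-box functions. arXiv:2503.19268 (2025)

[15] McShane, E.J.: Extension of range of functions. Bulletin of the AMS (1934)

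[16] Miri Rekavandi, A., Farokhi, F., Ohrimenko, O., Rubinstein, B.I.P.: Certified adversarial robustness via randomized $\alpha$-smoothing for regression models. NeurIPS (2024)

[17] Miri Rekavandi, A., Ohrimenko, O., Rubinstein, B.I.P.: RS-Reg: Probabilistic and robust certified regression through randomized smoothing. arXiv:2405.08892 (2024)

[18] Salman, H., et al.: Provably robust deep learning via adversarially trained smoothed classifiers. NeurIPS (2019)

[19] Szegedy, C., et al.: Intriguing properties of neural networks. ICLR (2014)

[20] Yang, G., Duan, T., Hu, J.E., Salman, H., Razenshteyn, I., Li, J.: Randomized smoothing of all shapes and sizes. ICML (2020)

[21] Zhang, J., Frank, N.: Higher-order certified robustness for regression. ICML (2026), arXiv:2607.05536

## A Proof of the Guarantees for General Noise

We prove Proposition 1, beginning with a single raising step. Given $j,x,y$, call a centre $w$ *reliable* if at most $\alpha|S_j(w^\circ)|$ points of $S_j(w^\circ)$ have $\psi_{j,x}<1$ or $|f(z)-y|>\epsilon_j$. This notion is unchanged when $(f,y)$ is replaced by $(-f,-y)$.

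**Lemma 1.** *Fix a regular seed, and let $g,g'$ be $K$-Lipschitz on $\mathbb R^d$.*

*(i) The function $U^f_{j,x}g$ is $K$-Lipschitz on $\mathbb R^d$.*

*(ii) Suppose that $|g-g'|\le a$ on $B(b,2r_j)$, and that for every $w\in B(b,r_j)$,*
$$\sum_{S_j(w^\circ)}|\psi_{j,x}-\psi_{j,x'}|\le a'(1-2\alpha)|S_j(w^\circ)|.$$
*Then $|U^f_{j,x}g(b)-U^f_{j,x'}g'(b)|\le a+a'\epsilon_j$.*

*(iii) If every $w\in B(b,r_j)$ is reliable, then $U^f_{j,x}g(b)\le\max\{g(b),y+\epsilon_j\}$. If also $g\ge y-2\epsilon_j$ on $B(b,r_j)$, then $U^f_{j,x}g(b)\ge y-\epsilon_j$.*

*Proof.* (i) Suppose $\|b-w\|>r_j$, and let $b'$ be the point of the segment from $w$ to $b$ at distance $r_j$ from $w$. Then
$$A(w)\le m(w)+\epsilon_j\le g(b')+Kr_j\le g(b)+K\|b-w\|.$$
Hence (5) is unchanged if $w$ ranges over all of $\mathbb R^d$. It is therefore a supremum of $K$-Lipschitz functions of $b$. It is finite, being at most $g(b)+\epsilon_j$.

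(ii) Replacing $g$ by $g'$ changes each relevant $m(w)$ by at most $a$. Each entry in (4) is a $1$-Lipschitz function of $m(w)$, since its slopes are $1$ and $1-\psi_{j,x}$. By (T1), $A(w)$ changes by at most $a$. By (T2), replacing $x$ by $x'$ changes it by at most a further $a'\epsilon_j$. Taking suprema preserves these bounds.

(iii) A point with $\psi_{j,x}=1$ and $|f(z)-y|\le\epsilon_j$ contributes the entry $\operatorname{clip}(f(z);m(w),m(w)+\epsilon_j)$. For reliable $w$, (T3) therefore gives
$$\min\{y-\epsilon_j,\ m(w)+\epsilon_j\}\le A(w)\le\max\{y+\epsilon_j,\ m(w)\}.$$
For the first claim, use $m(w)\le g(b)$. For the second, take $w=b$. □

**Regularity.** Bernstein's inequality shows that a Poisson variable $Y$ with mean at most $M$ satisfies
$$\mathbb P\{|Y-\mathbb EY|\ge a\}\le2e^{-a^2/(3M)}\qquad(0<a\le M).$$
The count in (E1) has mean $N$. The count in (E2) has mean at most $2e^2\Lambda N\le15\Lambda N$. By (3) and scaling, the count in (E3) has mean at most
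$$N\int u_j(z-w)\,\mathbf 1\Big\{u_j(z-w)>\frac{\Lambda v_j(z-w')}e\Big\}dz\le\frac{eN\Gamma}{\Lambda}\le\frac{\tau N}2.$$
For part (b) we also need the following event, whose counts have mean at most $(1-q)N$ under the hypothesis of (b).

- **(E4)** For $0\le j\le J$ and $w\in W\cap B(x_0,s+7r_j-3r)$, at most $(1-q+\gamma/4)N$ points of $S_j(w)$ have $|f(z)-y|>\epsilon_j$.

Since $\tau\le\gamma^2/8$, each individual requirement in (E1)–(E4) fails with probability at most $2e^{-\tau N/6}$. There are at most $4(J+1)|W|^2$ requirements, so the total failure probability is at most $\beta$.

An irregular seed gives $G^f\equiv0$, which satisfies (a). From now on the seed is regular.

**Budget.** For $x\in X$ we have $\|x-x^\circ\|\le r/H$, so
$$e^{-1}\le v_j(z-x)/v_j(z-x^\circ)\le e.\tag{8}$$
Thus $\psi_{j,x}>0$ implies $t\le e^2\Lambda v_j(z-x^\circ)$. By (E1) and (E2), $n\le2N+30J\Lambda N$, which gives (6).

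**Lipschitz constant.** Put $s_j=4(r_j-r)$, so that $s_0=0$ and $s_{j+1}=s_j+4r_j$. At scale $j$ we follow the raised function on $B(x,s_j+2r_j)$ and $g_j^x$ on $B(x,s_j)$. Only centres $w\in B(x,7r_j-4r)$ are involved. Since $j<J$, they lie in $B(0,5r_J)$, and so $\|w-w^\circ\|\le r$.

Let $x'\in X$ and $\delta=\|x-x'\|\le r$. For these centres, $w^\circ$ is within $7r_j$ of both $x^\circ$ and $x'^\circ$. By (8) and (E3),
$$\#\{(z,t)\in S_j(w^\circ):\psi_{j,x}<1\}\le\tau N,\tag{9}$$
and the same holds for $x'$. Each weight is $(H/r_j)$-Lipschitz in the input, and $|S_j(w^\circ)|\ge N/2$. Hence
$$\sum_{S_j(w^\circ)}|\psi_{j,x}-\psi_{j,x'}|\le\frac{2\tau NH\delta}{r_j}\le\frac{\delta}{2Jr_j}(1-2\alpha)|S_j(w^\circ)|.$$
The two runs start from the same constant $g^x_J=g^{x'}_J$. By Lemma 1(ii), each of the $2J$ steps increases their difference, on the balls being followed, by at most $K\delta/(2J)$. Therefore $|g^x_0(x)-g^{x'}_0(x)|\le K\delta$.

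By Lemma 1(i), $g_0^{x'}$ is $K$-Lipschitz. It follows that $|G^f(x)-G^f(x')|\le2K\delta$. Subdividing segments in the convex set $X$ proves (a).

**Accuracy.** Suppose that $|g^x_J-y|\le\epsilon_J$ and that all the centres above are reliable. We claim that $|g^x_j-y|\le\epsilon_j$ on $B(x,s_j)$ for every $j$.

Assume this for $j+1$, and recall that $\epsilon_{j+1}=2\epsilon_j$. By Lemma 1(iii), the raised function lies in $[y-\epsilon_j,y+2\epsilon_j]$ on $B(x,s_j+2r_j)$. Applying the lemma to $(-f,-y)$ shows that lowering brings it into $[y-\epsilon_j,y+\epsilon_j]$ on $B(x,s_j)$. This proves the claim, and $j=0$ gives $|G^f(x)-y|\le\epsilon$.

For (b), assume (E4) and let $x\in X\cap B(x_0,s)$. Each relevant $w^\circ$ lies in $B(x_0,s+7r_j-3r)$. By (E4), (9) and (E1), the number of its exceptional points is at most
$$(1-q+\gamma/4+\tau)N\le(\alpha-\gamma/2)N\le\alpha|S_j(w^\circ)|.$$
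So all the centres are reliable. Since $\|x_0\|\le r_J$, (E4) also applies to $S_J(0)$, and (T3) gives $|g^x_J-y|\le\epsilon_J$.

For (c), take $y=f(x)$. Every location $z$ in a relevant sample, including $S_J(0)$, satisfies $\|z-x\|\le2^j(\epsilon-7r)+7r_j=\epsilon_j$. Hence $|f(z)-y|\le\epsilon_j$, and reliability follows from (9). □

## B Certification with Gaussian Noise

We prove Theorem 1 by applying Proposition 1 with $r=\theta\epsilon_x$, $\epsilon=\epsilon_y$, $\beta=1-P$ and $u$ the density of $\mathcal N(0,\sigma^2I)$. Let
$$v(z)=(2\pi\sigma^2)^{-d/2}e^{-V(\|z\|_2/\sigma)},\qquad V(s)=\begin{cases}s^2/2,&s\le2\sqrt d,\\2\sqrt d\,s-2d,&s>2\sqrt d.\end{cases}$$
For $s>2\sqrt d$ we have $V(s)\ge\sqrt d\,s$. Since $\sqrt d\|z\|_2\ge\|z\|_1$, it follows that $\int v\le1+(2\pi)^{-d/2}2^d\le2$.

For $p\ge2$ we have $\|h\|_2/\sigma\le d^{1/2-1/p}\|h\|/\sigma=\theta\rho\|h\|/r$. As $V$ is $2\sqrt d$-Lipschitz, we may take $H=1+\rho\sqrt d$. As $v\ge u$, for $\|h\|\le7r$,
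$$\int\frac{u(z-h)^2}{v(z)}dz\le e^{\|h\|_2^2/\sigma^2}\le e^{49\theta^2\rho^2}.$$
This verifies (3) and gives parts (a) and (c).

For (b), put $s=(1-4\theta)\epsilon_x$. Then
$$s+7r_j-3r=(1-7\theta)\epsilon_x+7\theta\,2^j\epsilon_x\le2^j\epsilon_x.$$
Apply (1) to (7) with noise level $2^j\sigma$. It gives acceptance probability at least $q$ at every $w\in B(x,2^j\epsilon_x)$. Proposition 1(b) completes the proof. □

## C Certification in Every $\ell_p$ Norm

We prove Theorem 2. Scaling inputs and outputs by the same factor preserves Lipschitz constants, so assume $\eta=4d^{1/p}$. For a real parameter $k\in[1,d]$, put
$$\kappa=(k/d)^{1/\bar p},\qquad r=\kappa d^{1/p}/7,\qquad\epsilon=\eta.$$
We construct $u$, supported in $B(0,3d^{1/p})\subseteq B(0,\epsilon-7r)$, and an envelope with $H=4d^2$ and $\Gamma=e^{Ck}$. The power mean inequality gives
$$\|h\|_1\le\frac d7\cdot\frac{\|h\|}r,\qquad\text{and}\qquad\sum_i|h_i|^a\le d\kappa^a\ \text{ if }\|h\|\le7r\text{ and }1\le a\le p,\ a<\infty.\tag{10}$$
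Let $\ell(s)=e^{-|s|}/2$.

**The case $p\le4$.** Let $v(z)=\prod_i\ell(z_i)$, and let $u$ be $v$ conditioned on $\sum_iz_i^4\le48d$. The fourth moment of $\ell$ is $24$, so Markov's inequality gives $u\le2v$. The support condition holds because $48^{1/4}<3$. The function $\log v$ is $1$-Lipschitz in $\ell_1$, so (10) shows that $H=4d^2$ is admissible.

For scalar $h$, direct integration gives
$$\int\frac{\ell(s-h)^2}{\ell(s)}ds=\frac{2e^{|h|}+e^{-2|h|}}3\le e^{\min(|h|,\,9h^2/8)}\le e^{2|h|^{\bar p}}.$$
The quadratic bound is Hoeffding's lemma for a centred variable with values $1$ and $-2$. Multiplying over coordinates and using (10) bounds the integral in (3) by $4e^{2k}$.

**The case $p>4$.** Now $\kappa^2=k/d$. Define
$$\phi(s)=\tfrac{15}{16}(1-s^2)_+^2,\qquad\chi=\phi+\kappa^2\ell,\qquad u(z)=\prod_i\phi(z_i),\qquad v(z)=\prod_i\frac{\chi(z_i)}{1+\kappa^2}.$$
Both $u$ and $v$ are probability densities, and $u$ is supported in $[-1,1]^d$. The function $\sqrt\phi$ is $2$-Lipschitz and at most $1$, so $|\phi'|\le4\cdot\mathbf 1_{[-1,1]}$. Hence $|\chi'|/\chi\le8e/\kappa^2+1\le23d$ almost everywhere. By (10), $H=4d^2$ is admissible.

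For scalar $h$, let $\Delta(s)=\phi(s-h)-\phi(s)$. Then $|\Delta|\le4|h|\sqrt\phi+4h^2$. Also, $\Delta$ is supported on a set of measure at most $4$ within $\{|s|\le1+|h|\}$. Therefore
$$\int\Delta^2/\chi\le128h^2+256e^{1+|h|}h^4/\kappa^2.$$
Writing $\phi(s-h)=\chi+(\Delta-\kappa^2\ell)$ and using $\int\Delta=0$, we obtain
$$\int\frac{\phi(s-h)^2}{\chi(s)}ds=1-\kappa^2+\int\frac{(\Delta-\kappa^2\ell)^2}\chi\le1+\kappa^2+2\int\frac{\Delta^2}\chi\le e^{C(\kappa^2+h^4/\kappa^2)}.$$
The last step uses $2h^2\le\kappa^2+h^4/\kappa^2$ and, when $|h|>1$, the bound $e^{|h|}\le e^{h^4/\kappa^2}$. Now multiply over coordinates. By (10) with $a=4$, and since $(1+\kappa^2)^d\le e^k$, we may take $\Gamma=e^{Ck}$.

**Choice of parameters.** Take $\alpha=1/4$, $q=1$, $\beta=1/2$ and $J=\lceil\log_2(D/r)\rceil\le\log_2(56dD/\eta)$. Fix one regular seed. By Proposition 1(a) and (c), the resulting deterministic wrapper is $\eta$-faithful and certified with constant
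$$2\epsilon/r=56(d/k)^{1/\bar p}.$$
Put $R=d\log(D/\eta)>5$. By (6), the budget is at most $(e^kR)^{C_1}$. If $n\ge R^{2C_1}$, then $k=\min\{d,\log n/(2C_1)\}$ lies in $[1,d]$ and makes this budget at most $n$. □

## D An Attack on Every Wrapper

We prove Theorem 3. The plan is to find two nearby inputs whose runs rarely inspect the same nearby points, and then to show each run a different regressor.

**Lemma 2.** *Let $V\subset X$ be finite. Let $T$ be a symmetric nonnegative matrix indexed by $V$, with $T(x,x')>0$ only if $\|x-x'\|\le r$, where $r\le\eta$. Suppose that $\lambda_1\ge10n\lambda_2>0$ and that:*

1. *some nonzero vector $c\ge0$ satisfies $\langle c,Tc\rangle\ge\lambda_1\|c\|_2^2$;*
2. *for each $z\in\mathbb R^d$, some vector $\omega>0$ satisfies $T\omega\le\lambda_2\omega$ on $V\cap B(z,4\eta)$.*

*Then the conclusion of Theorem 3 holds.*

*Proof.* For $x\in V$, consider the $1$-Lipschitz functions $f_x^\pm(z)=\pm(3\eta-\|z-x\|)_+$. Let $\mu_x^\pm(E)$ be the expected number of evaluations in $E\cap B(x,4\eta)$ made by the run at $x$ on $f_x^\pm$. Each of these measures has mass at most $n$. Let $\nu$ be the sum of all of them, and choose densities $m_x^\pm=d\mu_x^\pm/d\nu$ that vanish outside $B(x,4\eta)$. Define the overlap
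$$O(x,x')=\int\min(m_x^+,m_{x'}^-)\,d\nu.$$

For fixed $z$, the vectors $a_z^\pm(x)=c(x)\sqrt{m_x^\pm(z)}$ are supported in $B(z,4\eta)$. By Cauchy–Schwarz and condition 2,
$$\begin{aligned}\langle a_z^+,Ta_z^-\rangle&\le\Big(\sum_{x,x'}T(x,x')a_z^+(x)^2\frac{\omega(x')}{\omega(x)}\Big)^{1/2}\Big(\sum_{x,x'}T(x,x')a_z^-(x')^2\frac{\omega(x)}{\omega(x')}\Big)^{1/2}\\&\le\lambda_2\|a_z^+\|_2\|a_z^-\|_2.\end{aligned}$$
A minimum is at most the geometric mean, and $\int\|a_z^\pm\|_2^2\,d\nu\le n\|c\|_2^2$. Integrating in $z$ therefore gives
$$\sum_{x,x'}T(x,x')c(x)c(x')O(x,x')\le\lambda_2n\|c\|_2^2\le\tfrac1{10}\langle c,Tc\rangle.$$
So some pair with $T(x,x')>0$ has $O(x,x')\le0.1$.

For this pair, let $E=\{m_x^+\ge m_{x'}^-\}$. Set $f=f_x^+$ on $E$ and $f=f_{x'}^-$ elsewhere. Both cones vanish outside $B(x,4\eta)\cap B(x',4\eta)$. Thus the run at $x$ on $f_x^+$ meets a point where $f\ne f_x^+$ with probability at most $\mu_x^+(E^c)\le O(x,x')$. If it meets no such point, it is identical to the run on $f$ with the same seed.

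Likewise, the runs at $x'$ on $f$ and on $f_{x'}^-$ differ with probability at most $\mu_{x'}^-(E)\le O(x,x')$. Since $f_x^+(x)=3\eta$ and $f_{x'}^-(x')=-3\eta$, faithfulness finishes the proof. □

**The case $p\ge2$.** Let $s=rd^{-1/p}$, $M=\lceil26\eta/r\rceil$ and $V=s\{-M+1,\dots,M-1\}^d$. Then $V\subseteq B(0,26\eta)$. Put $T(x,x')=2^{-d}$ if $x'-x\in\{-s,s\}^d$, and $T(x,x')=0$ otherwise.

The vector $c(x)=\prod_i\cos(\pi x_i/(2Ms))$ is an eigenvector of $T$ with eigenvalue $\cos^d(\pi/(2M))$. Since $\cos a\ge e^{-a^2}$ on $[0,1]$, condition 1 holds with $\lambda_1=e^{-dr^2/(256\eta^2)}$.

The ball $B(z,4\eta)$ lies in the Euclidean ball of radius $R=4\eta d^{1/2-1/p}$ about $z$. Take $\omega(x)=e^{-a\|x-z\|_2^2/2}$ with $a=d/(2R^2)$. On that ball,
$$\frac{T\omega(x)}{\omega(x)}\le e^{-ads^2/2}\prod_i\cosh\big(as(x_i-z_i)\big)\le e^{-ads^2/2+a^2s^2R^2/2}=e^{-dr^2/(128\eta^2)}=:\lambda_2.$$
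Hence $\lambda_1/\lambda_2=e^{256k}\ge10n$.

**The case $p<2$.** Let $s=256\eta d^{-1/p}$ and $V=\{0,s\}^d\subseteq X$. Let $F$ be the transition matrix that flips one uniformly chosen coordinate, and put $T=F^k$. Its steps have length at most $sk^{1/p}=r$. The constant vector gives $\lambda_1=1$.

Given $z$, let $h(x)$ be the Hamming distance from $x$ to a vertex that is nearest to $z$ in every coordinate. Each differing coordinate has $|x_i-z_i|\ge s/2$. So $x\in B(z,4\eta)$ implies $h(x)\le(8\eta/s)^p\le d/32$. Also, $r\le\eta$ implies $k\le d/32$. A walk of $k$ steps from such an $x$ therefore stays in $\{h\le d/16\}$.

On that set, $\omega=4^{-h}$ satisfies $F\omega\le(1/4+4h/d)\,\omega\le\omega/2$. Thus condition 2 holds with $\lambda_2=2^{-k}\le1/(10n)$.

Lemma 2 applies in both cases. □

## E Dependence on the Size of the Domain

We prove Proposition 2. We use inputs on the first coordinate axis and regressors that depend only on $z_1$, and we identify each evaluation with its first coordinate.

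Let $M=10n$, and let $Q$ be the largest even integer not exceeding $(D/\eta)^{1/M}$. If $Q=0$, the claimed bound is negative. Otherwise put $\ell_k=DQ^{-k}$, so that $\ell_k\ge\eta$ for $0\le k\le M$. Partition $[0,D)$ into *level-$k$ cells*, which are half-open intervals of length $\ell_k$. Let $I_k(x)$ be the level-$k$ cell containing $x$.

Give each cell $I$ of levels $0,\dots,M-1$ an independent uniform sign $\zeta_I$, and define
$$f_\zeta(z)=\frac1M\sum_I\zeta_I\operatorname{dist}(z,\mathbb R\setminus I).$$
Each level contributes a $(1/M)$-Lipschitz function, so $f_\zeta$ is $1$-Lipschitz.

Draw $x$ uniformly from $[0,D)$. The $M$ sets $A_k(x)=I_k(x)\setminus I_{k+1}(x)$ are disjoint. Hence, for some fixed $k<M$, the run at $x$ on $f_\zeta$ evaluates a point of $A_k(x)$ with probability at most $n/M=0.1$. This probability is over $x$, $\zeta$ and the seed.

Within each level-$k$ cell, group the level-$(k+1)$ cells into adjacent pairs. Let $x'=x\pm\ell_{k+1}$ be the translate of $x$ into the partner cell. Obtain $\zeta'$ from $\zeta$ by flipping the sign of $I_k(x)$. Then $(x',\zeta')$ has the same law as $(x,\zeta)$.

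Let $f=f_{\zeta'}$ on $I_{k+1}(x')$ and $f=f_\zeta$ elsewhere. This function differs from $f_\zeta$ only in $A_k(x)$, and from $f_{\zeta'}$ only in $A_k(x')$. By faithfulness and a union bound, with probability at least $0.6$,
$$|G^f(x)-f_\zeta(x)|\le\eta\qquad\text{and}\qquad|G^f(x')-f_{\zeta'}(x')|\le\eta.$$
With probability $1/2$, the point $x$ lies in the middle half of $I_k(x)$, and then $|f_\zeta(x)-f_{\zeta'}(x)|\ge\ell_k/(2M)$. Some outcome satisfies all three inequalities. For that outcome,
$$K\ell_{k+1}\ge|G^f(x)-G^f(x')|\ge\frac{\ell_k}{2M}-\ell_{k+1}-2\eta\ge\Big(\frac Q{20n}-3\Big)\ell_{k+1}.$$
Since $Q\ge(D/\eta)^{1/(10n)}-2$, the proposition follows. □
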